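# Standard Acquisition Gives Only a Square-Root Speedup in Asynchronous Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous Bayesian optimization keeps $q$ workers busy by issuing a new query whenever one of them finishes. Riegler et al. (2026) argue that standard acquisition functions suffice for this, because every new observation updates the posterior and moves the next query. We determine how much parallelism these updates buy: a factor of $\sqrt q$, up to logarithms. For RBF and Matérn priors on a domain of $V$ lengthscale-sized cells, $n$ queries of any standard acquisition function, including UCB, EI and LogEI, reach only $q+\tilde O(n/\sqrt q)$ cells. This holds for every evaluation-time density of bounded variation, when near-ties are broken by fixed random priorities at an inverse-polynomial tolerance. Such rules need $\tilde\Omega(\sqrt q\,V)$ evaluations to optimize the objective, while Thompson sampling needs $\tilde O(V)$. Conversely, for half-normal or exponential evaluation times, we prove a regret bound for every kernel which shows that UCB attains the square-root speedup.

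## 1 INTRODUCTION

Bayesian optimization (BO) is often run on several workers whose experiments finish at different times. A free worker must then be given a query while $q-1$ results are outstanding. Most methods penalize the busy locations, impute their values, or randomize the acquisition.

Riegler et al. (2026) question whether any of this is needed. They point out that consecutive queries are chosen under different posteriors. They report strong experiments with the plain Upper Confidence Bound (UCB) and Expected Improvement (EI), and prove a regret bound for UCB of the same form as that for Thompson sampling (TS). Their position can be phrased as follows.

**Hypothesis 1 (Posterior updates are sufficient).** *A standard acquisition function, applied to the completed data alone, needs essentially no more evaluations on $q$ asynchronous workers than on one.*

Existing theory does not decide this. The known upper bounds for UCB apply equally to a synchronous method that repeats each query $q$ times, so they do not measure the benefit of intermediate updates. The lower bound we know of for delayed UCB concerns independent arms and a fixed delay. It leaves open whether correlations and random completion times restore diversity.

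We show that they restore part of it. Our contributions are as follows:

- We prove that under RBF and Matérn priors, no standard acquisition rule explores at a rate above $\tilde O(\sqrt q)$ cells per unit time (Theorem 1). This is the main result. It allows the hyperparameters to be refitted every $\sqrt q$ completions.
- We prove, for every kernel, that asynchronous UCB loses only $\tilde O(\sqrt q\,\Psi_n+q)$ evaluations when short evaluation times are possible (Theorem 2). Here $\Psi_n$ is the maximum information gain. Earlier analyses give $q\Psi_n$.
- We conclude that the speedup of UCB is $\tilde\Theta(\sqrt q)$ on problems where that of TS is $\tilde\Theta(q)$ (Corollary 1). Hypothesis 1 therefore fails by a polynomial factor.

## 2 PRELIMINARIES

**Formal problem statement.** We maximize a continuous sample $f\sim\mathcal{GP}(0,k)$ on a compact set $\mathcal X\subset\mathbb R^d$, where $k(x,x)=1$. Job $j$ starts at time $s_j$ at location $x_j$ and takes time $\tau_j$. It returns $y_j$, which is $f(x_j)$ plus independent $\mathcal N(0,\eta^2)$ noise, with $0<\eta\le1$. Jobs $1,\dots,q$ start at time $0$ at locations fixed in advance. Job $q+i$ starts at the $i$-th completion. We write $\mathcal D_j$ for the data completed by time $s_j$. A *policy* chooses $x_j$ from the history up to $s_j$ and its own independent randomness.

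With $f^*=\max f$, the Bayes simple regret is
$$\mathrm{BSR}(n)=\mathbb E\big[f^*-\max\{f(x_j): j\text{ is among the first } n\text{ completed jobs}\}\big].$$

**Evaluation times.** The lower bound needs only the first of two assumptions, in which $B\ge1$ is a constant.

**Assumption 1.** *The $\tau_j$ are i.i.d. with mean $1$ and independent of all other randomness. Their density $p$, extended by zero to $\mathbb R$, has total variation at most $B$.*

**Assumption 2.** *$\mathbb P(\tau_j\le u)\ge u/B$ for $u\in[0,1]$.*

Both hold for exponential times and for the half-normal times used by Riegler et al. Under Assumption 1, completing $n\ge q$ jobs takes expected time $\Theta(n/q)$ (Appendix D).

**Gaussian Process surrogate.** We write $\mu(x\mid D)$ and $\sigma^2(x\mid D)$ for the posterior mean and variance given data $D$, and $y^*(D)$ for the largest observation. The quantity $\Psi_n$ is the maximum of $\frac12\log\det(I+\eta^{-2}K)$ over kernel matrices $K$ of $n$ points, with repetitions allowed.

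In the *stationary model*, $\mathcal X=[0,L]^d$ for an integer $L$, and $k$ is the RBF kernel or a Matérn-$\nu$ kernel with unit lengthscale. This is the same as the unit cube with lengthscale $1/L$. The domain consists of $V=L^d$ closed unit cubes, called *cells*. We fix $d$ and $\nu$ and take $V$ large. A tilde hides powers of $\log(nV)$.

**Standard acquisition.** We call an acquisition function *standard* if
$$\alpha(x\mid D)=a\big(\mu(x\mid D),\sigma(x\mid D),y^*(D)\big)$$
for a function $a$ with polynomially bounded slope. This includes the UCB $\mu+\sqrt\beta\sigma$, EI, LogEI and the Probability of Improvement.

Far from the data such functions are almost constant, so near-ties must be resolved. We draw independent priorities $\zeta_c\sim\mathcal U[0,1]$ once, one for each cell. Job $j$ goes to the cell $c_j$ that maximizes
$$T_c(\mathcal D_j)=\max_{x\in c}\alpha(x\mid\mathcal D_j)+\varepsilon\zeta_c, \tag{1}$$
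and $x_j$ maximizes $\alpha$ in that cell. The tolerance $\varepsilon$ can be any inverse power of $V$, such as $V^{-100}$. Appendix A gives the formal definition. It also shows that, for UCB, rule (1) is *exact* maximization under a prior mean of size at most $\varepsilon$.

**Existing guarantees.** *Multiplicative* bounds have the form $\sqrt{\xi_q\beta\Psi_n/n}$ (Desautels et al., 2014; Kandasamy et al., 2018; Riegler et al., 2026). The factor $\xi_q$ can be exponential in $q$ unless a separate exploration phase comes first. *Additive* bounds for rules that ignore busy locations pay $q$ times an effective dimension (Chan et al., 2021), or order $q\Psi_n$ (Takeno and Iwazaki, 2026). *Randomized* methods have simple regret bounds free of $q$: see Nava et al. (2022) for batch TS and Sugiura et al. (2026) for a randomized Kriging Believer. On the *negative* side, Lancewicki et al. (2021) show that UCB is worse than successive elimination on independent arms with a fixed delay.

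## 3 THEORETICAL ANALYSIS

### 3.1 Standard acquisition explores at rate at most $\sqrt q$

**Theorem 1 (Informal. Lower bound for standard acquisition).** *In the stationary model under Assumption 1, consider any standard rule that changes its hyperparameters or its function $a$ at most $R$ times. Its first $n\ge q$ jobs visit at most*
$$q+\tilde O\big(n/\sqrt q+R\big)$$
*cells in expectation, and*
$$\mathrm{BSR}(n)\ \ge\ \frac{1}{\sqrt{2\log V}}\Big(\log\frac{V}{q+R+n/\sqrt q}-C\log\log V\Big). \tag{2}$$

*Proof.* See Appendix B for the formal statement and the proof. ∎

After initialization, only a fraction $\tilde O(1/\sqrt q)$ of the queries enters a new cell when $R\le n/\sqrt q$. The resulting regret is large. For $q=V^{2/3}$, $R=0$ and $n=V^{1+o(1)}$, it is at least $(\frac16-o(1))\sqrt{2\log V}$, a constant fraction of $\mathbb Ef^*$. A budget of this order lets sequential UCB drive its regret to zero.

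### 3.2 The UCB attains this rate

**Theorem 2 (Informal. Upper bound for asynchronous UCB).** *For any kernel, under Assumptions 1 and 2, UCB with logarithmic $\beta$ satisfies*
$$\mathrm{BSR}(n)\ \le\ C\sqrt\beta\left(\sqrt{\frac{\Psi_n}{n}}+\frac{\sqrt q\,\Psi_n\log n+q}{n}\right). \tag{3}$$

*Proof.* See Appendix C for the formal statement and the proof. ∎

The first term is the usual sequential bound. There is no factor $\xi_q$ and no exploration phase. The two theorems together determine the speedup.

**Corollary 1 (Square-root law).** *Consider the stationary model under Assumptions 1 and 2, with fixed $\eta$ and $q\le V^\theta$ for a fixed $\theta<1$. Let $n^*$ be the least $n$ with $\mathrm{BSR}(n)\le(\log V)^{-1/2}$. Then the following hold.*

| Method | $n^*$ | Wall-clock speedup |
|---|---|---|
| Best sequential policy | $\tilde\Theta(V)$ | $1$ |
| Any standard rule, refitted at most every $\sqrt q$ completions | $\tilde\Omega(\sqrt q\,V)$ | $\tilde O(\sqrt q)$ |
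| Asynchronous UCB with suitable $\beta=O(\log V)$ | $\tilde\Theta(\sqrt q\,V)$ | $\tilde\Theta(\sqrt q)$ |
| Asynchronous TS on a fine grid | $\tilde\Theta(V)$ | $\tilde\Theta(q)$ |

*Proof.* See Appendix D. ∎

For the RBF kernel, $\Psi_n=\tilde O(V)$, because information is subadditive over cells and each cell contributes $O(\log^{d+1}n)$ (Srinivas et al., 2010). Hence $\sqrt q$ in (3) cannot be replaced by a smaller power of $q$.

## 4 CONCEPTUAL ARGUMENTS

This section explains the mechanism. The proofs do not rely on it.

### 4.1 Most updates are too far away to matter

**Building intuition.** An observation changes the posterior appreciably only nearby. It can dislodge the best cell if it lands near that cell, lands near the cell that takes over, or improves on $y^*$.

Call a cell *heavy* once more than about $\sqrt q$ jobs have been sent near it. Only $\tilde O(n/\sqrt q)$ cells can be heavy. In a time window of length $1/\sqrt q$, about $\sqrt q$ results arrive in nearly random order, and only logarithmically many land near any one of the remaining cells. The best remaining cell then behaves like a running maximum of a random permutation. It changes only polylogarithmically often per window, and there are $\sqrt q$ windows per unit time.

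### 4.2 Repeated queries race each other

A point that stays best for time $u$ receives about $qu$ jobs. Under Assumption 2, about $qu^2$ of them finish within that time. The first result therefore returns after time of order $1/\sqrt q$, far sooner than a typical evaluation. This race is the only source of speedup used in Theorem 2. Without short evaluations it can disappear.

**Observation 1 (No race, no speedup).** *Suppose the points of $\mathcal X$ are independent arms, ties follow a fixed order, and $\tau_j\ge\frac12$. Then a standard rule tries at most $q+2t+1$ arms by time $t$.*

Indeed, all unobserved arms have the same acquisition value, so only the first of them in the order can be selected. Once it is started, it stays unobserved for time at least $\frac12$. This is the effect behind the lower bound of Lancewicki et al. (2021).

## 5 CONCLUSION

Intermediate posterior updates help, but on problems that require broad exploration they make $q$ workers worth at most about $\sqrt q$. TS also ignores the busy locations and yet achieves a linear speedup. The obstacle is thus the use of a fixed local score for every query.

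Our results are asymptotic in fixed dimension and do not contradict the experiments of Riegler et al., which use few workers. Theorem 1 does not cover $\varepsilon=0$, fresh randomness in the acquisition optimizer, or refitting after every completion. For RBF and Matérn priors with evaluation times bounded away from zero, it caps the speedup at $\tilde O(\sqrt q)$, and the exact order remains open.

## References

- R. Adler and J. Taylor. *Random Fields and Geometry*. Springer, 2007.
- J. Chan, A. Pacchiano, N. Tripuraneni, Y. Song, P. Bartlett and M. Jordan. Parallelizing contextual bandits. arXiv:2105.10590, 2021.
- K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.
- J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 1973.
- T. Desautels, A. Krause and J. Burdick. Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. *JMLR*, 2014.
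- K. Kandasamy, A. Krishnamurthy, J. Schneider and B. Póczos. Parallelised Bayesian optimisation via Thompson sampling. *AISTATS*, 2018.
- T. Lancewicki, S. Segal, T. Koren and Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. *ICML*, 2021.
- K. Mulmuley, U. Vazirani and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
- E. Nava, M. Mutný and A. Krause. Diversified sampling for batched Bayesian optimization with determinantal point processes. *AISTATS*, 2022.
- B. Riegler, J. Odgers and V. Fortuin. Standard acquisition is sufficient for asynchronous Bayesian optimization. *AISTATS*, 2026. arXiv:2603.13501.
- D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Math. Oper. Res.*, 2014.
- F. Schäfer, T. Sullivan and H. Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Model. Simul.*, 2021.
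- R. Seidel. Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*, 1993.
- N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.
- S. Sugiura, I. Takeuchi and S. Takeno. Randomized Kriging Believer for parallel Bayesian optimization with regret bounds. arXiv:2603.01470, 2026.
- S. Takeno and S. Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492, 2026.

## A Acquisition function details

Fix a constant $A\ge3$. A *configuration* consists of:

- a surrogate with the kernel $k$ rescaled to lengthscales $\ell\in(0,A]^d$, and a noise level in $[V^{-A},1]$;
- a measurable function $a$ that, for every $M\ge V$, is $M^A$-Lipschitz in $(\mu,\sigma)$ on the region $|\mu|,|y^*|\le M$, $1/M\le\sigma\le1$.

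A *standard rule* applies (1) with its current configuration, using a fixed measurable choice of maximizer inside the cell. It may replace the configuration at up to $R$ completions, based on past locations, observations and completion times. Each initial job is assigned to a cell containing it.

**Examples.** The condition on $a$ is immediate for UCB with $\beta\le V$, for EI and for the Probability of Improvement, when $A$ is large enough. For LogEI, put $z=(\mu-y^*)/\sigma$ and $g(z)=z\Phi(z)+\varphi(z)$, where $\Phi$ and $\varphi$ are the standard normal distribution function and density. The two partial derivatives are $\Phi(z)/(\sigma g(z))$ and $\varphi(z)/(\sigma g(z))$. Both are $O((1+z^2)/\sigma)=O(M^5)$. A logarithmic schedule $\beta_j$, rounded up to integers, uses $R=O(\log n)$ changes.

**Exact UCB.** Let $m(x)=\varepsilon\max_{c\ni x}\zeta_c$. Exact UCB under the prior $\mathcal{GP}(m,k)$, run on $f+m$, makes the same queries as rule (1) run on $f$. The two regrets differ by at most $\varepsilon$. Averaging over $\zeta$ shows that, for each $n$, there is a deterministic mean $0\le m\le\varepsilon$ under which well-specified, exactly maximized UCB obeys (2) up to an additive $\varepsilon$.

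## B Formal statement and proof of Theorem 1

In this appendix, constants depend only on $d,\nu,A,B$, and $V$ exceeds such a constant.

**Theorem 1 (Formal).** *Consider a standard rule in the stationary model under Assumption 1. Let $q\le n\le V^A$ and $\eta,\varepsilon\ge V^{-A}$. The number $N_n$ of distinct cells among $c_1,\dots,c_n$ satisfies*
$$\mathbb EN_n\le q+C\,(n/\sqrt q+R)(\log V)^{2d}. \tag{4}$$
*Moreover, (2) holds. It still holds if the maximum in $\mathrm{BSR}(n)$ includes one further point recommended from the data.*

We use three standard facts (see Adler and Taylor, 2007).

- **(G1)** A centered continuous Gaussian process $g$ on a compact set, with variance at most $1$, satisfies $\mathbb Ee^{\lambda\sup g}\le e^{\lambda\mathbb E\sup g+\lambda^2/2}$ for $\lambda>0$.
- **(G2)** By Dudley's bound, for some $c_0>0$ and each cell $c$ we have $\mathbb E\sup\{|f(x)-f(x')|:x,x'\in c,\ |x-x'|\le\rho\}\le C\rho^{c_0}$.
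- **(G3)** By the Sudakov–Fernique inequality and the classical estimate for independent variables, $N\ge3$ standard jointly Gaussian variables with correlations at most $\rho$ have expected maximum at least $\sqrt{1-\rho}\,(\sqrt{2\log N}-C\log\log N/\sqrt{\log N})$.

By (G1) and (G2), $\mathbb E\sup f^2\le CV$. Put $Y=V^{3A}$ and $\mathcal Y=\{\max_{j\le n}|y_j|\le Y\}$. Since $\mathbb E\max_{j\le n}|y_j|\le CV+n$, Markov's inequality gives $\mathbb P(\mathcal Y^c)\le CV^{-2A}$.

### B.1 The posterior is local for every design

Screening estimates are known for well-spread points (Schäfer et al., 2021). Our designs are heavily clustered, so we need one that ignores their geometry. We use the conjugation method of Combes and Thomas (1973).

**Lemma 1.** *Let $\delta\in(0,1)$ and $r=C\log^{3/2}(8n/(\eta\delta))$. Let $D$ have at most $n$ points, and let $D'\subseteq D$ contain all those within distance $r$ of $x$. Then*
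$$|\mu(x\mid D)-\mu(x\mid D')|\le\delta\|\mathbf y\|_\infty,\qquad|\sigma^2(x\mid D)-\sigma^2(x\mid D')|\le\delta,$$
*where $\mathbf y$ is the vector of observations in $D$. Also $|\mu(x\mid D)|\le n\eta^{-2}\|\mathbf y\|_\infty$ and $\sigma^2(x\mid D)\ge\eta^2/(n+1)$.*

*Proof.* Write $k(z)=\int e^{\mathrm i\omega\cdot z}\hat k(\omega)\,d\omega$. For $v\in\mathbb R^d$ of small enough length $\kappa$, shifting the contour gives
$$k(z)e^{v\cdot z}=\int e^{\mathrm i\omega\cdot z}\,\hat k(\omega+\mathrm iv)\,d\omega. \tag{5}$$
Hence, for a real unit vector $u$,
$$\sum_{i,j}u_iu_j\,k(x_i-x_j)e^{v\cdot(x_i-x_j)}=\int\Big|\sum_ju_je^{\mathrm i\omega\cdot x_j}\Big|^2\operatorname{Re}\hat k(\omega+\mathrm iv)\,d\omega. \tag{6}$$
We choose $\kappa$ so that (6) is at least $-\eta^2/2$.

For the Matérn kernel, $\hat k(\omega+\mathrm iv)$ is a positive multiple of $(2\nu-\kappa^2+|\omega|^2+2\mathrm i\,\omega\cdot v)^{-\nu-d/2}$. The argument of the base is at most $\kappa/\sqrt{2\nu-\kappa^2}$ in absolute value. For a small constant $\kappa$ this is at most $\pi/(2\nu+d)$, and (6) is nonnegative.

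For the RBF kernel, $\hat k$ is the standard normal density and $\operatorname{Re}\hat k(\omega+\mathrm iv)=e^{\kappa^2/2}\hat k(\omega)\cos(\omega\cdot v)$. Take $\kappa=(\log(8n/\eta^2))^{-1/2}\le1$. With $\omega$ standard normal, (6) is at least
$$-e^{1/2}n\,\mathbb P(|\omega\cdot v|>\pi/2)\ge-4ne^{-1/\kappa^2}=-\eta^2/2.$$

Let $G=K+\eta^2I$, where $K$ is the kernel matrix of $D$, and let $\Gamma=\operatorname{diag}(e^{v\cdot x_i})$. We have shown $u^\top\Gamma G\Gamma^{-1}u\ge\eta^2/2$, so $\|\Gamma G^{-1}\Gamma^{-1}\|\le2/\eta^2$. Taking $v$ parallel to $x_i-x_j$ gives
$$|(G^{-1})_{ij}|\le2\eta^{-2}e^{-\kappa|x_i-x_j|}.$$
By (5), also $|k(z)|\le Ce^{-\kappa|z|}$. With $\mathbf k=(k(x-x_i))_i$, the weights $w=G^{-1}\mathbf k$ therefore satisfy $|w_i|\le Cn\eta^{-2}e^{-\kappa|x-x_i|}$.

Let $I$ index $D'$ and $J$ index the remaining points. The weights $w'$ for $D'$ satisfy $w'-w_I=G_{II}^{-1}G_{IJ}w_J$. Since $\|G_{II}^{-1}\|\le\eta^{-2}$ and $\|G_{IJ}\|\le n$,
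$$\|w-(w',0)\|_1\le Cn^4\eta^{-4}e^{-\kappa r}\le\delta.$$
The first two claims follow from $\mu=w^\top\mathbf y$ and $\sigma^2=1-w^\top\mathbf k$. The third follows from $\|w\|_1\le n\eta^{-2}$. For the last, let $\phi_x$ be the unit feature vector of $x$. Then $\sigma^2=\langle\phi_x,(I+\eta^{-2}\sum_i\phi_{x_i}\otimes\phi_{x_i})^{-1}\phi_x\rangle\ge(1+n\eta^{-2})^{-1}$. ∎

### B.2 A local score rarely selects a new cell

Fix a reflexive and symmetric neighbor relation on the cells, with at most $\Delta$ neighbors per cell. A *local score* assigns to each cell $c$ and data set $D$ a number $S_c(D)$. This number depends only on $y^*(D)$ and on the jobs of $D$ in cells neighboring $c$. The score may depend on the policy's randomness, and the policy may replace it at up to $R$ completions.

Call job $j>q$ a *discovery* if $c_j\notin\{c_1,\dots,c_{j-1}\}$ and $c_j$ is the unique maximizer of $S_c(\mathcal D_j)$.

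**Lemma 2.** *Under Assumption 1, for any policy and $n\ge q$, the expected number of discoveries among the first $n$ jobs is at most*
$$\Delta n/\sqrt q+C(n/\sqrt q+R)\log^2(2nV).$$

*Proof.* Assume $n>q$. Put $h=q^{-1/2}$ and divide time into windows $W_i=(ih,(i+1)h]$, $i\ge0$.

*Step 1: most completions are uniform within a window.* When job $j$ starts, its completion time has density $p(t-s_j)$. Let $p_i$ be the infimum of this density on $W_i$. We generate the completion time as follows. With probability $hp_i$, the job is *assigned to $W_i$* and completes at an independent uniform time in $W_i$. With the remaining probability it is *irregular*, and its completion time is drawn from the normalized residual density. This leaves the law of the process unchanged, and it has three properties.

- A job is assigned to any given window with conditional probability at most $hB$, since $\sup p\le B$.
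- A job is irregular with conditional probability at most $hB$, since the oscillations of the density over the windows sum to at most $B$.
- A job started inside a window is never assigned to that window, since $p$ vanishes on the negative axis.

Let $\mathcal G_t$ reveal $f$, all noise variables, the policy's randomness, and the history up to $t$. For each job started by time $t$, let it also reveal the assigned window or, for an irregular job, the completion time.

At every completion and every window boundary, the following holds given $\mathcal G_t$: the pending jobs assigned to the current window have independent uniform completion times in the rest of that window. This is true when the window opens, since those times have not yet influenced anything. It is preserved at each completion. Conditioning on the time and identity of that completion leaves the other times independent and uniform on the shorter interval, and the new job cannot join the window.

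*Step 2: light cells.* Let $b=\lceil\sqrt q\rceil$. A cell is *light* at time $t$ if at most $b$ jobs have started in neighboring cells by then. Each job has at most $\Delta$ neighboring cells. So at most $\Delta n/b$ cells cease to be light by time $s_n$, and these account for at most $\Delta n/\sqrt q$ discoveries.

Let $\mathcal E$ be the event that, for every cell, no $m$ of the first $b$ jobs started in its neighborhood are assigned to the same window. Since $bh\le2$,
$$\mathbb P(\mathcal E^c)\le V\binom bm(hB)^{m-1}\le\frac{Vb\,(2B)^{m-1}}{m!}\le\frac1n$$
for $m=\lceil C\log(2nV)\rceil$. Thus $\mathcal E^c$ contributes at most $1$ to the expectation.

*Step 3: epochs.* Begin a new *epoch* at every window boundary, irregular completion and replacement of the score. All workers are busy on $[0,s_n]$, so $qs_n\le\sum_{j\le n}\tau_j$ and
$$\mathbb Es_n\le n/q. \tag{7}$$
The expected number of epochs that begin by time $s_n$ is therefore at most
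$$1+\frac{n}{qh}+nhB+R\le C(n/\sqrt q+R). \tag{8}$$

*Step 4: one epoch.* We use backwards analysis, as in randomized geometric algorithms (Clarkson and Shor, 1989; Seidel, 1993). Condition on $\mathcal G_t$ at the beginning $t$ of an epoch. This fixes the score, the completed data $D$, and the set $\mathcal L$ of light cells, which we may assume is nonempty. It also fixes the set $P$ of pending jobs assigned to the current window, together with their values.

Call the epoch *good* if each cell of $\mathcal L$ neighbors at most $m$ jobs of $P$. Both this property and the event $t\le s_n$ are $\mathcal G_t$-measurable. On $\mathcal E$ every epoch is good.

Consider a good epoch. By Step 1, the jobs of $P$ complete in uniformly random order. Let $P_i$ be the first $i$ of them. Let $\gamma_i$ maximize $S_c(D\cup P_i)$ over $c\in\mathcal L$, with ties broken in a fixed order. We define $\gamma_i$ for all $1\le i\le|P|$, even if the epoch ends earlier.

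A job started strictly inside the epoch sees the data $D\cup P_i$ for some $i$. If it is a discovery in $\mathcal L$, its cell is $\gamma_i$. Counting also a job started at time $t$, the epoch contains at most
$$2+\sum_{i=2}^{|P|}\mathbf 1\{\gamma_i\ne\gamma_{i-1}\}$$
discoveries in $\mathcal L$. If $\gamma_i\ne\gamma_{i-1}$, then the $i$-th job changed the score of one of these two cells. There are three cases.

1. It neighbors $\gamma_{i-1}$. Given the set $P_{i-1}$, this cell is fixed and the job is uniform on $P\setminus P_{i-1}$. The probability is at most $m/(|P|-i+1)$.
2. It neighbors $\gamma_i$. Given the set $P_i$, this cell is fixed and the job is uniform on $P_i$. The probability is at most $m/i$.
3. It increases $y^*$. Then it is the unique largest observation in $P_i$. The probability is at most $1/i$.

Since $|P|\le q$, the expected count is at most $2+(2m+1)(1+\log q)$. Multiplying by (8) and adding the terms from Step 2 proves the lemma. ∎

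### B.3 Visiting few cells forces regret

**Lemma 3.** *In the stationary model with $\eta\ge V^{-A}$, suppose $n\le V^A$ points are chosen, each from the earlier observations and independent randomness. If they lie in at most $\bar N\ge1$ cells in expectation, then*
$$\mathbb E\Big[f^*-\max_{j\le n}f(x_j)\Big]\ge\frac{\log(V/\bar N)-C\log\log V}{\sqrt{2\log V}}.$$

*Proof.* Put $u=1/\log V$. By (G2), we can split each cell into at most $(\log V)^C$ subcubes $Q$ with $\mathbb E\sup_Qf\le u$. Take $r$ from Lemma 1 with $\delta=u/Y$. At most $\Lambda=(\log V)^C$ subcubes are within distance $r$ of any one cell.

Let $J_Q$ be the first $j$ with $x_j$ within distance $r$ of $Q$. Then $\sum_Q\mathbb P(J_Q\le n)\le\Lambda\bar N$. Let $\mathcal E_{Q,j}$ be the event that $J_Q=j$ and $|y_i|\le Y$ for all $i<j$. It is determined by $y_1,\dots,y_{j-1}$ and the independent randomness, and we condition on these.

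On $\mathcal E_{Q,j}$, Lemma 1 with $D'=\emptyset$ bounds the posterior mean on $Q$ by $u$. The centered posterior process has expected supremum at most $u$ on $Q$. This follows from Jensen's inequality, since the prior has the law of that process plus an independent centered one. By (G1), the variable
$$\Xi=1+\sum_Q\sum_{j\le n}\mathbf 1_{\mathcal E_{Q,j}}\,e^{\lambda\sup_Qf}$$
satisfies $\mathbb E\,\Xi\le2\Lambda\bar Ne^{2\lambda u+\lambda^2/2}$.

On $\mathcal Y$ we have $\max_jf(x_j)\le\lambda^{-1}\log\Xi$, and $\log\Xi\ge0$ always. By Cauchy–Schwarz, $\mathbb E[\sup|f|\,;\mathcal Y^c]\le u$. Jensen's inequality with $\lambda=\sqrt{2\log(2\Lambda\bar N)}$ gives
$$\mathbb E\max_jf(x_j)\le\sqrt{2\log(2\Lambda\bar N)}+3u.$$

A grid of spacing $C\log V$ has at least $V/(C\log V)^d$ points, with correlations at most $1/V$. By (G3),
$$\mathbb Ef^*\ge\sqrt{2\log V}-C\log\log V/\sqrt{\log V}.$$
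Subtract the two bounds and use $\sqrt z-\sqrt{z'}\ge(z-z')/(2\sqrt z)$. ∎

### B.4 Proof of the theorem

Call two cells neighbors if their distance is at most $C\log^{3/2}V$, so that $\Delta\le C(\log V)^{3d/2}$. Define $S_c(D)$ as $T_c(D)$ in (1), but compute $\mu$ and $\sigma$ from the jobs in neighboring cells only. The argument $y^*(D)$ is unchanged. This is a local score.

Lemma 1 applies to every configuration after rescaling coordinates, which enlarges its radius by a factor of at most $A$. On $\mathcal Y$, it places all arguments of $a$ in the Lipschitz region with $M=V^{6A}$. Take its $\delta$ to be a small enough inverse power of $V$, and use $|\sigma-\sigma'|\le|\sigma^2-\sigma'^2|^{1/2}$. Then on $\mathcal Y$,
$$|T_c(\mathcal D_j)-S_c(\mathcal D_j)|\le\delta':=\frac{\varepsilon}{2nV}\qquad\text{for all }c\text{ and }q<j\le n.$$
So, on $\mathcal Y$, a new cell that wins (1) by a margin above $2\delta'$ is a discovery.

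We handle smaller margins as in the isolation lemma of Mulmuley et al. (1987). Fix $c$. Run the rule with $c$ excluded from the selection in (1), using the same $f$, noise, durations and other priorities. Along this run define
$$g_j=\max_{c'\ne c}T_{c'}(\mathcal D_j)-\max_{x\in c}\alpha(x\mid\mathcal D_j).$$
The $g_j$ are independent of $\zeta_c$. The two runs agree until the original one first selects $c$. If that happens at step $j$, the margin is $\varepsilon\zeta_c-g_j$. For each $j$, this quantity lies in $[0,2\delta']$ with probability at most $2\delta'/\varepsilon=1/(nV)$. Summing over $c$ and $j$, at most one new cell in expectation has such a margin.

Therefore $\mathbb EN_n$ is at most $q+1+n\,\mathbb P(\mathcal Y^c)$ plus the expected number of discoveries. Lemma 2 gives (4).

The first $n$ completed jobs are among the first $n+q\le2n$ started ones, and a recommendation adds at most one cell. Apply (4) and Lemma 3 to these points, with $A+1$ in place of $A$ and the durations counted as independent randomness. This gives (2). ∎

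## C Formal statement and proof of Theorem 2

In this appendix the kernel is arbitrary and constants depend only on $B$.

**Theorem 2 (Formal).** *Let Assumptions 1 and 2 hold and let $n\ge2q$. Let $Z\subset\mathcal X$ be finite with $\mathbb E[f^*-\max_Zf]\le1/n$, and let $\beta\ge2\log(n|Z|)$. Suppose each $x_j$, $j>q$, maximizes*
$$U_j=\mu(\cdot\mid\mathcal D_j)+\sqrt\beta\,\sigma(\cdot\mid\mathcal D_j)$$
*up to $1/n$. Then (3) holds.*

Write $\sigma_j=\sigma(x_j\mid\mathcal D_j)$. Sums and counts involving $\sigma_j$ run over $q<j\le n$. Let $H(u)$ be the greatest length of a sequence in which each point has posterior standard deviation above $u$ given its predecessors. This is a version of the eluder dimension (Russo and Van Roy, 2014).

**Lemma 4.** *Under Assumptions 1 and 2, every policy satisfies, for $n\ge2q$ and $u>0$,*
$$\mathbb E\sum_j\sigma_j\le C\big(\sqrt{n\Psi_n}+\sqrt q\,\Psi_n\log n\big), \tag{9}$$
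$$\mathbb E\,\#\{j:\sigma_j>u\}\le C\sqrt q\,(H(u)+1)\log n. \tag{10}$$

*Proof.* *Step 1: the completion rate.* Put $t_0=1/(2B)$, so that $\mathbb P(\tau_j\le t_0)\le\frac12$. In expectation, one worker starts at most $\sum_{i\ge0}2^{-i}=2$ jobs in any interval of length $t_0$. The intensity of its completions at any time is therefore at most
$$2\sum_{i\ge0}\sup_{[it_0,(i+1)t_0]}p\le2(1/t_0+B)=6B. \tag{11}$$

*Step 2: fast jobs.* Let $m\ge m_0=\lceil C\log n\rceil$. Divide time into windows of length $h=\min(1,\sqrt{m/q})/(9B)$. Call a job $j>q$ *fast* if $\tau_j\le h$.

Let $N$ count the fast jobs that one worker starts in one window. Every job it starts there, except possibly the last, has duration at most $h$. So $N\ge i$ forces its first $i$ non-initial jobs in the window to be fast. By (11), $\mathbb P(N\ge i)\le6Bh(Bh)^i$ for $i\ge1$. It follows that $\mathbb Ee^N\le1+36B^2h^2\le e^{m/(2q)}$.

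The workers' durations are independent, so a window contains more than $m$ fast starts with probability at most $e^{-m/2}$. By (7), $\mathbb P(s_n>n^4)\le n^{-3}$. There are at most $Cn^5$ windows up to time $n^4$. Let $F_i$ be the set of fast jobs $j\le n$ started in window $i$. A union bound shows that all $|F_i|\le m$, except with probability $1/n$.

*Step 3: information.* The jobs of $F_i$ complete before any job of $F_{i+2}$ starts. Apply the chain rule for log-determinants to the sets $F_i$ with $i$ of one parity. Given the earlier sets, the posterior covariance matrix on $F_i$ has diagonal entries at least $\sigma_j^2$. Since $\eta\le1$ and $\det(I+K)\ge1+\operatorname{tr}K$ for $K\succeq0$, adding the two parities gives
$$\sum_i\log\Big(1+\sum_{j\in F_i}\sigma_j^2\Big)\le4\Psi_n.$$
If $|F_i|\le m$, then $\sum_{j\in F_i}\min(\sigma_j^2,1/m)\le\min(1,\sum_{j\in F_i}\sigma_j^2)$. Using $\min(1,z)\le\frac32\log(1+z)$, we get
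$$\mathbb E\sum_{j\text{ fast}}\min(\sigma_j^2,1/m)\le6\Psi_n+1.$$
Each job is fast with probability at least $h/B$, independently of $\sigma_j$. Also $\Psi_n\ge\frac12\log2$. Hence
$$\mathbb E\sum_j\min(\sigma_j^2,1/m)\le C\Psi_n\max\big(1,\sqrt{q/m}\big). \tag{12}$$

*Step 4: summing over scales.* Let $m_i=2^im_0$, and let $I\ge0$ be the first index with $m_I\ge q$. For $\sigma\in[0,1]$,
$$\sigma\le\min(\sigma,m_I^{-1/2})+\mathbf 1\{\sigma^2>1/m_0\}+\sum_{i=1}^I\sqrt{2/m_i}\;\mathbf 1\{\sigma^2>1/m_i\}.$$
Sum over $j$ and take expectations. By Cauchy–Schwarz and (12), the first term contributes at most $C\sqrt{n\Psi_n}$. Also by (12),
$$\mathbb E\,\#\{j:\sigma_j^2>1/m\}\le C\Psi_n\max(m,\sqrt{qm}).$$
So the second term contributes at most $C\sqrt q\,\Psi_n\log n$. Each of the $I\le C\log n$ remaining terms contributes at most $C\sqrt q\,\Psi_n$, since $m_i<2q$ there. This proves (9).

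For (10), take $m=m_0$. From each window of one parity, pick a fast job with $\sigma_j>u$ if there is one. These jobs form a sequence as in the definition of $H(u)$. The expected number of fast jobs with $\sigma_j>u$ is thus at most $2m_0H(u)+1$. Dividing by $h/B$ gives (10). ∎

*Proof of Theorem 2.* We use the decomposition of Russo and Van Roy (2014), as do Riegler et al. Let $x^\circ$ maximize $f$ on $Z$. Given the history at time $s_j$, the law of $f$ is the posterior given $\mathcal D_j$. So, for $j>q$,
$$\mathbb E[f(x^\circ)-U_j(x^\circ)]\le\sum_{x\in Z}\mathbb E(f(x)-U_j(x))_+\le|Z|e^{-\beta/2}\le1/n.$$
Moreover, $U_j(x^\circ)\le U_j(x_j)+1/n$ and $\mathbb E[U_j(x_j)-f(x_j)]=\sqrt\beta\,\mathbb E\sigma_j$. Each initial job has expected regret $\mathbb Ef^*\le1/n+\sqrt{2\log|Z|}$.

At least $n/2$ of the first $n$ started jobs are among the first $n$ completed ones, and all regrets are nonnegative. Therefore
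$$\mathrm{BSR}(n)\le\frac2n\sum_{j=1}^n\mathbb E[f^*-f(x_j)]\le\frac2n\Big(3+\sqrt\beta\,q+\sqrt\beta\;\mathbb E\sum_j\sigma_j\Big). \tag{13}$$
Now apply (9). ∎

## D Proof of Corollary 1

Constants may now also depend on $\eta$ and $\theta$.

**Wall-clock time.** The $n$-th completion occurs at $s_{n+q}$. For $n\ge q$, (7) gives $\mathbb Es_{n+q}\le2n/q$. The bound (11) uses only Assumption 1 and gives $\mathbb P(s_{n+q}\le t)\le6Bqt/n$. Hence $\mathbb Es_{n+q}=\Theta(n/q)$, and it suffices to bound $n^*$.

**Lower bounds.** For any policy, apply Lemma 3 with $\bar N=n+q$. This gives $n^*\ge V/(\log V)^C$. For a standard rule, take $n=\lfloor\sqrt q\,V/(\log V)^{C'}\rfloor$, so that $R\le n/\sqrt q+1$. For large $C'$, the right side of (2) exceeds $(\log V)^{-1/2}$. Since $\mathrm{BSR}$ is non-increasing, $n^*>n$.

**Upper bound for UCB.** By (G2), there is a grid $Z$ of size $V^{O(1)}$ with $\mathbb E[f^*-\max_Zf]\le V^{-2}$. Take $\beta=2\log(V^2|Z|)$ and $\varepsilon=V^{-2}$. Then (13) holds for $2q\le n\le V^2$.

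Put $u=(\log V)^{-2}$. Since $k$ is Hölder continuous, we can split each cell into at most $(\log V)^C$ subcubes on which $\mathbb E(f(x)-f(x'))^2\le u^2/4$. The average of $\lceil4/u^2\rceil$ observations in a subcube predicts $f$ anywhere in it with mean squared error at most $u^2/2$. A sequence as in the definition of $H(u)$ thus has at most $\lceil4/u^2\rceil$ points per subcube, and $H(u)=\tilde O(V)$. By (10) and (13),
$$\mathrm{BSR}(n)\le C\sqrt\beta\,\Big(u+\frac{q+\sqrt q\,(H(u)+1)\log n}{n}\Big).$$
This is below $(\log V)^{-1/2}$ for some $n=\tilde O(\sqrt q\,V)$. The case $q=1$ gives the sequential upper bound.

**Upper bound for TS.** Here $x_j$ maximizes a fresh posterior sample over $Z$. The following argument is an asynchronous counterpart of the batch bound of Nava et al. (2022), included for completeness.

Condition on the durations, which fixes the jobs belonging to each $\mathcal D_j$. Given the history at $s_j$, the points $x_j$ and $x^\circ$ have the same law. Thus $\mathbb EU_j(x^\circ)=\mathbb EU_j(x_j)$, and (13) holds with $\mathbb E\sigma_j=\mathbb E\sigma(x^\circ\mid\mathcal D_j)$.

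For $j>2q$, let $J$ be the set of non-initial jobs in $\mathcal D_j$, so that $|J|\ge j-2q$. Let $J_i=\{i'\in J:i'<i\}$. The locations of $J_i$ are known at time $s_i$, and variances depend only on locations. Therefore
$$|J|\;\mathbb E\sigma^2(x^\circ\mid\mathcal D_j)\le\sum_{i\in J}\mathbb E\sigma^2(x^\circ\mid J_i)=\mathbb E\sum_{i\in J}\sigma^2(x_i\mid J_i)\le3\Psi_n.$$
Summing over $j$ gives $\mathrm{BSR}(n)\le C\sqrt\beta\,(\sqrt{\Psi_n/n}+q/n)$. By the chain rule, $\Psi_n\le(H(u)+nu^2)/(2\eta^2)$. Hence some $n=\tilde O(V)$ suffices. ∎
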